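\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Gbf}{\mathbf{G}}
\newcommand{\Wbf}{\mathbf{W}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Hcal}{\mathcal{H}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Qcal}{\mathcal{Q}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\Zcal}{\mathcal{Z}}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\Pbb}{\mathbb{P}}
\newcommand{\Fbb}{\mathbb{F}}
\newcommand{\ikd}{\mathbf{k}}
\newcommand{\aikd}{\boldsymbol{\kappa}}
\newcommand{\hh}{\mathsf{h}}
\newcommand{\ii}{\mathsf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\sd}{\mathbin{\triangle}}
\DeclareMathOperator{\comp}{comp}
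\DeclareMathOperator{\fail}{fail}
\DeclareMathOperator{\mov}{mov}
\DeclareMathOperator{\cyc}{cyc}

\title[Uncomputability of the asymptotic entropy distance]
      {Uncomputability of the asymptotic entropy distance
       between pairs of random variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
  We show that, unless the indexing category is a chain, no algorithm
  approximates the asymptotic entropy distance between finite diagrams of
  probability spaces to within a fixed additive error. This holds already
  for pairs of random variables with rational weights on alphabets of
  unrestricted size, and for two tropical conditionings of one such pair.
  The proof combines the undecidability of subgroup tests, due to Bowen,
  Chapman, Lubotzky and Vidick, with a rigidity theorem for products of
  random bipartite graphs that is uniform in the number of factors.
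\end{abstract}

\maketitle

\section{Introduction}

In~\cite{MP18} and~\cite{MP19a} Matveev and Portegies built tropical
probability theory on one metric, the asymptotic entropy distance $\aikd$.
It measures, per sample, how far the high tensor powers of two diagrams of
probability spaces are from being isomorphic. Diagrams generate a convex
cone in a Banach space whose norm is given by $\aikd$. Entropies and
stabilized information optimization problems are Lipschitz for this metric,
and in~\cite{MP19b} the same was proved for conditioning.

The tropical cone was introduced in the hope that the entropic cone is the
projection of a simpler object. A basic test of its simplicity is whether
the distance between two given diagrams can be found. Indeed, \cite{MP17}
motivates the theory with three pairs of random variables and the question
of how different their tensor powers are. For chains the distance is
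determined by entropies. For pairs of random variables, couplings give
upper bounds, and invariants such as the extension profiles
of~\cite{MP17,MR26} give lower bounds, but no formula has been found.

Here we prove that there is no effective formula. From a Turing machine we
construct two pairs of finite-valued random variables and an integer $s$.
The distance between the pairs is at most $s$ if the machine halts, and at
least $s+1$ otherwise. The construction works for every indexing category
that is not a chain, so the distance is computable exactly for chains
(Theorem~\ref{t:main}). The distance between two tropical conditionings of
the same pair is also uncomputable. Furthermore, no uniformly computable
sequence of Lipschitz invariants recovers the metric, and there is no
computable bound on the tensor power needed to approach it. In all these
statements the alphabets are part of the input and the errors are additive.
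We do not claim that any single distance is a non-computable real number.

The one-shot entropy distance is computable, and is NP-hard even for single
probability spaces~\cite{KSS12}. For single spaces that difficulty
disappears in the asymptotic limit. Undecidability is known for conditional
information inequalities and network coding~\cite{Li23,KY22}, and
Chen~\cite{Che26} has recently obtained non-computable optimal values on the
closed entropic cone. These constructions encode a computation in
dependencies among many random variables. Uncomputability of capacities is
known for channels with memory~\cite{EP18}, and is the subject of the recent
preprints~\cite{QC26,GN26} for quantum channels and Gaussian networks. Our
diagrams have just two classical variables, sampled independently and
identically, and the encoding is of a different kind.

We encode the computation in the way a coupling \emph{permutes the samples}.
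The main step is to show that a cheap self-coupling of a product of large
random bipartite graphs is essentially a permutation of the factors, however
many factors there are. Rigidity for exact stationary isomorphisms of
memoryless pairs goes back to Marton~\cite{Mar81}. We need an approximate
form, without stationarity, that tolerates an entropy defect linear in the
number of factors. Given this rigidity, the distance between two
conditionings of the product becomes an optimization problem over tuples of
permutations of unbounded size. Such problems were shown to be undecidable
in the solution of the Aldous--Lyons conjecture~\cite{BCLV24,BCV25}.

Section~\ref{se:prelim} collects the background and Section~\ref{se:results}
states the results. We prove rigidity in Section~\ref{se:rigidity}, pass to
permutations in Section~\ref{se:wiring}, and complete the proofs in
Section~\ref{se:proofs}.

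\section{Preliminaries}
\label{se:prelim}

We write $[n]=\{1,\dots,n\}$. Logarithms and entropies are to base two, and
\[
  d(X,Y):=H(X\mid Y)+H(Y\mid X).
\]

\subsection{Diagrams and the entropy distance}

We express the definitions of~\cite{MP18,MP19b} in terms of random
variables.

\subsubsection{Diagrams}
An \emph{indexing category} $\Gbf$ is a finite poset in which any two objects
have a least common ancestor. We write $i\to j$ if $i$ is an ancestor of
$j$, allowing $i=j$. The category is a \emph{chain} if any two objects are
comparable. A \emph{$\Gbf$-diagram} is a family $\Xcal=(X_i)_{i\in\Gbf}$ of
finite-valued random variables such that $X_j$ is a function of $X_i$
whenever $i\to j$. A pair of random variables $(A,B)$ defines the
\emph{minimal two-fan}
\[
  \langle A,B\rangle:=\big(A\leftarrow(A,B)\rightarrow B\big).
\]
The tensor product of diagrams is their independent product, and $\Xcal^n$
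is the $n$-th tensor power. Diagrams given to an algorithm have rational
weights and are presented by tables.

\subsubsection{Distances}
The \emph{intrinsic} and the \emph{asymptotic entropy distance} are
\[
  \ikd(\Xcal,\Ycal):=\min\sum_{i\in\Gbf}d(X_i,Y_i),
  \qquad
  \aikd(\Xcal,\Ycal):=\lim_{n\to\infty}\frac1n\ikd(\Xcal^n,\Ycal^n),
\]
where the minimum is over all couplings of the two diagrams. We call the sum
the \emph{cost} of the coupling. Both functions are pseudo-metrics. By
subadditivity the limit is an infimum, and
$\aikd(\Xcal^n,\Ycal^n)=n\,\aikd(\Xcal,\Ycal)$. The cost is a concave function
on a rational polytope, so $\ikd$ can be computed to any precision by
inspecting the vertices.

\subsection{Tropical diagrams and conditioning}

By~\cite{MP19a}, there is a map $\Xcal\mapsto[\Xcal]$ from $\Gbf$-diagrams to a
Banach space such that
\[
  [\Xcal\otimes\Ycal]=[\Xcal]+[\Ycal],
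  \qquad
  \big\|[\Xcal]-[\Ycal]\big\|=\aikd(\Xcal,\Ycal).
\]
\emph{Tropical diagrams} are the points of the closed convex cone generated
by its image. The distance between them is again denoted by $\aikd$. If $U$
is a function of the initial variable of $\Xcal$, the \emph{tropical
conditioning} of~\cite{MP19b} is
\[
  [\Xcal\mid U]:=\sum_u\Pbb(U=u)\,[\Xcal\mid U=u].
\]
(In~\cite{MP19b} the space $U$ belongs to the diagram. One may adjoin it,
condition, and forget it again.)

A diagram is \emph{homogeneous} if its automorphism group is transitive on
each of its spaces. By the Asymptotic Equipartition Property~\cite{MP18},
for every $\Xcal$ there are homogeneous diagrams $\Hcal_n$ with
$\ikd(\Xcal^n,\Hcal_n)=o(n)$.

\subsection{Subgroup tests}
\label{s:tests}

A \emph{test} consists of a finite set $\Sigma$, a finite subset $K$ of the
free group on $\Sigma$, and a family $\Acal$ of subsets of $K$. Let $\phi$ be
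an action of the free group on $[n]$. A point $y\in[n]$ \emph{passes} if
\[
  \{w\in K:\phi(w)y=y\}\in\Acal.
\]
Let $\fail(\phi)$ be the fraction of points that do not pass.

\begin{theorem}[{\cite[Section 7]{BCLV24}, \cite[Theorem 1.1]{BCV25}}]
\label{t:bclv}
  There is an algorithm that takes a Turing machine $M$ and returns a test
  and a rational $\eta>0$ with the following property. The infimum of
  $\fail(\phi)$ over all finite actions is $0$ if $M$ halts, and is at least
  $\eta$ otherwise.
\end{theorem}

A subgroup test in~\cite{BCLV24} is a probability distribution on finitely
many conditions of the above form. Its sofic value is $1$ in the first case
and at most $1-\eta$ in the second. Our formulation follows by taking the
conjunction of the conditions that have positive probability.

We may assume that $K$ and $\Acal$ are non-empty. Indeed, we can adjoin the
identity to $K$ and to all members of $\Acal$ if it is not in $K$ already,
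and then add the empty set to $\Acal$. The set of passing points does not
change.

\subsection{Standard inequalities}

\subsubsection{Linearity testing}
\label{s:blr}
For $J,Q\subset[m]$ let $\chi_J(Q):=|J\cap Q|\bmod2$. For every function
$F:2^{[m]}\to\Fbb_2$ there is a set $J$ such that
\[
  \Pbb\big(F(Q)\ne\chi_J(Q)\big)\le\Pbb\big(F(Q)+F(Q')\ne F(Q\sd Q')\big),
\]
where $Q,Q'$ are independent uniform subsets of $[m]$. This is the analysis
in~\cite{BCHKS96} of the test of Blum, Luby and Rubinfeld~\cite{BLR93}.

\subsubsection{Rare events}
\label{s:rare}
Suppose an event has probability at most $\beta<1$ under the product of the
marginals of $(X,Y)$. By data processing for relative entropy, its
probability under the joint law is at most $(I(X:Y)+1)/\log(1/\beta)$.

\subsubsection{Random subsets}
For a random vector $X=(X_e)_{e\in[m]}$ and a possibly random set
$S\subset[m]$, the symbol $X_S$ denotes the pair $(S,(X_e)_{e\in S})$. In
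particular, $X_S$ always determines $S$.

Let $0<\gamma\le1/2$. Choose $p$ uniformly in $[\gamma,2\gamma]$, and let $S$
contain each element of $[m]$ independently with probability $p$. If
$(X,Z,C)$ is independent of $(p,S)$, then
\begin{equation}\label{eq:russo}
  \sum_{e\in[m]}I(Z:X_e\mid X_{S\setminus e},C)\le H(Z)/\gamma.
\end{equation}
Indeed, by the Margulis--Russo formula the sum for a fixed $p$ is the
derivative in $p$ of $I(Z:X_S\mid C)$, and this function takes values in
$[0,H(Z)]$.

\section{Computability of the Asymptotic Entropy Distance}
\label{se:results}

\subsection{The main theorem}

\begin{theorem}\label{t:main}
  Let $\Gbf$ be an indexing category.
  \begin{enumerate}
  \item If $\Gbf$ is a chain, then
    $\aikd(\Xcal,\Ycal)=\sum_i|H(X_i)-H(Y_i)|$.
  \item If $\Gbf$ is not a chain, there is an algorithm that takes a Turing
    machine $M$ and returns an integer $s$ and two $\Gbf$-diagrams
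    $\Xcal,\Ycal$ with rational weights, such that
    \[
      \aikd(\Xcal,\Ycal)\le s\ \text{ if $M$ halts},
      \qquad
      \aikd(\Xcal,\Ycal)\ge s+1\ \text{ otherwise}.
    \]
    Consequently, no algorithm approximates $\aikd$ on $\Gbf$-diagrams to
    within any fixed additive error. For two-fans, $\Xcal$ and $\Ycal$ can
    be taken minimal, each given by a uniformly random edge of a finite
    bipartite graph.
  \end{enumerate}
\end{theorem}

The description of tropical chains is due to Matveev and
Portegies~\cite[Section 6]{MP19a}. The new assertion is the second one.

\begin{corollary}\label{c:cond}
  No algorithm, given a minimal two-fan $\Zcal=\langle A,B\rangle$ and two
  functions $U,V$ of $A$, approximates
  $\aikd([\Zcal\mid U],[\Zcal\mid V])$ to within a fixed additive error.
\end{corollary}

\begin{corollary}\label{c:consequences}
  The following hold for two-fans with rational weights.
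  \begin{enumerate}
  \item There is no computable function $n=n(\Xcal,\Ycal)$ such that always
    $\frac1n\ikd(\Xcal^n,\Ycal^n)\le\aikd(\Xcal,\Ycal)+1$.
  \item Let $F_1,F_2,\dots$ be real functions on two-fans that are
    $1$-Lipschitz for $\aikd$. If $F_l(\Xcal)$ can be computed to any
    precision from $l$ and $\Xcal$, then the difference
    \[
      \aikd(\Xcal,\Ycal)-\sup_l|F_l(\Xcal)-F_l(\Ycal)|
    \]
    is unbounded.
  \item No algorithm approximates $\aikd$ to within a fixed additive error
    on homogeneous two-fans.
  \end{enumerate}
\end{corollary}

By the Hahn--Banach theorem, the distance is a supremum of differences of
additive $1$-Lipschitz functionals. The second statement says that no
effective list of such functionals suffices.

\subsection{Motivation}

Let $\Zcal=\langle A,B\rangle$ be a product of several large random bipartite
graphs, and let $U$ and $V$ be two short lists of parity checks, each
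involving bits of different factors of $A$. To couple $n$ samples of
$\Zcal\mid U$ with $n$ samples of $\Zcal\mid V$, we may match the factors by a
separate permutation for each graph. The parity checks then form a network,
and every cycle in the network saves entropy. Counting these cycles allows
us to test relations between the permutations.

The difficulty is the converse, which is that no other coupling does
appreciably better. The number of samples tends to infinity while the graphs
stay fixed, so we need estimates that do not deteriorate with $n$.

\section{Rigidity of Products of Generic Graphs}
\label{se:rigidity}

\subsection{Generic graphs}

Fix positive integers $k$ and $r$. Let $\lambda\ge\max(4,r)$ be an integer
and put $N:=2^\lambda$. We identify $[N]$ with $\Fbb_2^\lambda$ and write
$\xi(a)\in\Fbb_2^r$ for the first $r$ bits of $a$. A family of bipartite
graphs $P_1,\dots,P_k\subset[N]\times[N]$ is \emph{generic} if it has the
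following properties.
\begin{itemize}
\item[(G1)] In each $P_t$, all degrees lie in the interval
  $(1\pm1/\lambda)\sqrt N$. For each right vertex and each $x\in\Fbb_2^r$,
  the number of its neighbors $a$ with $\xi(a)=x$ lies in
  $(1\pm1/\lambda)2^{-r}\sqrt N$.
\item[(G2)] In each $P_t$, two distinct vertices on the same side have at
  most $\lambda$ common neighbors.
\item[(G3)] For all $t,t'$ and all partial injections $f,g$ of $[N]$ into
  itself, at most $30N\lambda$ edges $(a,b)\in P_t$ satisfy
  \[
    (f(a),g(b))\in P_{t'}\quad\text{and}\quad(t',f(a),g(b))\ne(t,a,b).
  \]
\end{itemize}

\begin{lemma}\label{l:generic}
  For fixed $k$ and $r$, generic families exist for all large $\lambda$.
\end{lemma}

\begin{proof}
Include each triple $(t,a,b)$ independently with probability $N^{-1/2}$. By
Chernoff's bound, (G1) holds with probability tending to one. Property (G2)
fails with probability at most $kN^2/\lambda!$, which tends to zero.

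For (G3), fix $t,t',f,g$. The partial map $(t,a,b)\mapsto(t',f(a),g(b))$ is
injective, so after its fixed points are removed its arcs form disjoint
paths and cycles. Split the arcs into three matchings. A matching has at
most $N^2$ arcs, and the events that both ends of an arc are included are
independent and have probability $1/N$. For $u=10N\lambda$, the probability
that at least $u$ of them occur is at most $(\mathrm{e}N/u)^u\le2^{-u}$. There
are at most $k^2(N+1)^{2N}\le k^22^{4N\lambda}$ choices of $t,t',f,g$, so a
union bound finishes the proof.
\end{proof}

\subsection{Rigidity}

Fix a generic family and a \emph{type} function $t:[m]\to[k]$. Let
$(A_e,B_e)$, $e\in[m]$, be independent uniformly random edges of the graphs
$P_{t(e)}$, and put $A=(A_e)$, $B=(B_e)$.

\begin{proposition}\label{p:rigidity}
  There is an absolute constant $c_0$ with the following property. Let
  $(A',B')$ have the same law as $(A,B)$, and let the two be coupled so that
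  \[
    d(A,A')+d(B,B')\le\varepsilon m\lambda,
    \qquad\text{where }\varepsilon\ge\frac{\log\lambda}{\lambda}.
  \]
  Then there is a type-preserving permutation $\sigma$ of $[m]$, which is a
  function of $(B,B')$, such that
  \[
    \Ebb\,\#\big\{j:(A'_j,B'_j)\ne(A_{\sigma(j)},B_{\sigma(j)})\big\}
    \le c_0\,\varepsilon^{1/6}m.
  \]
\end{proposition}

The restriction that $\sigma$ depends only on $(B,B')$ is essential. For
$m$ much larger than $N^2$, any two samples nearly agree after some
permutation.

The proof rests on five lemmas. The first three show that sets of factors
correspond to sets of factors, and that this correspondence comes from a map
of indices. The last two identify what happens on a single factor.

\subsubsection{Notation}
Put $\rho:=\varepsilon^{1/2}$ and $\gamma:=\varepsilon^{1/6}$. We may assume
$\gamma\le1/200$, since otherwise the proposition is trivial for $c_0\ge200$.
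We have $\lambda\ge\gamma^{-6}$ and
$N^\gamma\ge\lambda^{\gamma/\varepsilon}\ge\lambda^2$. In particular,
\begin{equation}\label{eq:large}
  N^\gamma\ge64\lambda\ge2/\gamma.
\end{equation}
All constants implied by $O(\cdot)$ are absolute. We normalize entropy and
mutual information by $\hh:=H/\lambda$ and $\ii:=I/\lambda$. By (G1), up to an
error $1/\lambda\le\varepsilon$,
\[
  \hh(A_e)=\hh(B_e)=1,\qquad\hh(A_e,B_e)=3/2.
\]
Any random set $J\subset[m]$, however it depends on the other variables,
satisfies $\hh(J)\le\varepsilon m$ and
\begin{equation}\label{eq:subsets}
  \hh(A'_J)=\Ebb|J|+O(\varepsilon m),
  \qquad
  \hh(A'_J,B'_J)\le\tfrac32\Ebb|J|+O(\varepsilon m).
\end{equation}
The upper bounds follow by counting values. The lower bound follows from
$\hh(A')\le\hh(A'_J)+\hh(A'_{J^c})$. The first estimate also holds for $A$,
$B$ and $B'$.

\subsubsection{Sets of factors}
The next lemma uses a conditionally independent copy, as in~\cite{ZY98},
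together with the scarcity of four-cycles, as in Muchnik's argument on
common information~\cite{Muc98}.

\begin{lemma}\label{l:sets}
  For every fixed $S\subset[m]$ there is a random set $T\subset[m]$, defined
  on an extension of the probability space, with
  \[
    \Ebb|T|\ge|S|-O(\varepsilon m),\qquad
    \hh(A'_T\mid A_S)=O(\varepsilon m).
  \]
\end{lemma}

\begin{proof}
In this proof $\lesssim$, $\gtrsim$ and $\approx$ allow an error
$O(\varepsilon m)$. Put $s:=|S|$. Let $(\tilde A,\tilde A')$ be a
conditionally independent copy of $(A,A')$ given $(A_S,B,B')$, and set
\[
  T_0:=\{e:A_e=\tilde A_e\},\qquad T:=\{j:A'_j=\tilde A'_j\}.
\]
Since $\hh(B'\mid B)\approx0$, we have
\begin{equation}\label{eq:copy}
  \hh(\tilde A\mid A,B)\ge\hh(A\mid A_S,B,B')\approx(m-s)/2.
\end{equation}
Each $\tilde A_e$ is a neighbor of $B_e$, so the left-hand side is
$\lesssim(m-\Ebb|T_0|)/2$. Hence $\Ebb|T_0|\lesssim s$.

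The vertex $B_e$ is a common neighbor of $A_e$ and $\tilde A_e$, and the same
holds with primes. Thus (G1) and (G2) give
\[
  \hh(B\mid A,\tilde A)\lesssim\tfrac12\Ebb|T_0|\lesssim\tfrac12s,
  \qquad
  \hh(B'\mid A',\tilde A')\lesssim\tfrac12\Ebb|T|.
\]
Also $\hh(A,\tilde A)\le2m-s$, because $A_S=\tilde A_S$. On the other hand,
\eqref{eq:copy} gives $\hh(A,\tilde A,B)\gtrsim2m-s/2$. It follows that
\[
  \hh(B\mid A,\tilde A)\approx s/2,\qquad\hh(A,\tilde A)\approx2m-s.
\]
Adding primes changes the first quantity by $O(\varepsilon m)$, so
$\Ebb|T|\gtrsim s$. The second relation says that
$\ii(A:\tilde A\mid A_S)\approx0$. The variable $F:=A'_T=\tilde A'_T$ satisfies
$\hh(F\mid A)\approx0$ and $\hh(F\mid\tilde A)\approx0$. Therefore
\[
  \hh(F\mid A_S)\le\ii(A:\tilde A\mid A_S)+\hh(F\mid A)+\hh(F\mid\tilde A)
  \approx0.\qedhere
\]
\end{proof}

A small joint entropy does not make the individual coordinates predictable.
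To obtain this we reveal a few coordinates at random, following the pinning
method of~\cite{Mon08,RT12}. Let $R\subset[m]$ contain each element with
probability $\rho$, independently of the other elements and of all other
variables. Writing $p(\cdot\mid\cdot)$ for conditional probability mass
functions, define for a fixed set $S$
\[
  \ell^A_j(S):=-\frac1\lambda\log p(A'_j\mid A_S,A'_R),
  \qquad
  T_A(S):=\{j:\ell^A_j(S)<1/2\}.
\]
Define $\ell^B_j(S)$ and $T_B(S)$ in the same way from $B$ and $B'$. These are
functions of $(B,B',R)$.

\begin{lemma}\label{l:pinning}
  For every fixed $S\subset[m]$, the three quantities
  \[
    \Ebb\sum_j\big|\ell^A_j(S)-\one_{j\notin T_A(S)}\big|,
    \qquad
    \Ebb|T_A(S)|-|S|,
    \qquad
    \hh(A'_{T_A(S)}\mid A_S)
  \]
  are $O(\rho m)$. The same holds with $B$ in place of $A$.
\end{lemma}

\begin{proof}
Take $T$ from Lemma~\ref{l:sets}, with $R$ independent of everything in that
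lemma, and write $\ell_j=\ell^A_j(S)$. By the chain rule,
\[
  \hh(A'_R\mid A_S,R)=\rho\sum_j\hh(A'_j\mid A_S,A'_{R\cap[j-1]})
  \ge\rho\,\Ebb\sum_j\ell_j.
\]
The left-hand side is at most
$\hh(A'_T\mid A_S)+\Ebb|R\setminus T|$, which equals
$\rho(m-\Ebb|T|)+O(\varepsilon m)$. Consequently
\begin{equation}\label{eq:pin-upper}
  \Ebb\sum_j\ell_j\le m-\Ebb|T|+O(\rho m)\le m-|S|+O(\rho m).
\end{equation}
Next apply Gibbs' inequality, conditionally on $(T,A_S,A'_R)$, to the product
over $j\notin T$ of the laws of $A'_j$ given $(A_S,A'_R)$. It gives
\begin{align*}
  \Ebb\sum_{j\notin T}\ell_j
  &\ge\hh(A'_{T^c}\mid T,A_S,A'_R)\\
  &\ge\hh(A')-\hh(A_S)-\hh(A'_T\mid A_S)-\hh(A'_R)
  \ge m-|S|-O(\rho m).
\end{align*}
Since $\ell_j\ge0$, comparison with~\eqref{eq:pin-upper} shows that each of
\[
  \Ebb|T|-|S|,\qquad\Ebb\sum_{j\in T}\ell_j,\qquad
  \Ebb\sum_{j\notin T}(\ell_j-1)
\]
is $O(\rho m)$. The variable $A'_j$ has $N$ values, so
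$\Pbb(\ell_j>1+x)\le N^{-x}$ and $\Ebb(\ell_j-1)_+=O(\varepsilon)$. Hence
\[
  \Ebb\sum_j|\ell_j-\one_{j\notin T}|=O(\rho m).
\]
Every $j\in T\sd T_A(S)$ contributes at least $1/2$ to this sum. Thus
$\Ebb|T\sd T_A(S)|=O(\rho m)$, and we may replace $T$ by $T_A(S)$ in all three
estimates. The proofs of this lemma and the previous one use only the bounds
on degrees and common neighbors, so they apply equally to $B$.
\end{proof}

\begin{lemma}\label{l:map}
  There is a map $\tau:[m]\to[m]$, which is a function of $(B,B',R)$, such
  that for every fixed $S\subset[m]$
  \[
    \Ebb\sum_j\Big(\big|\ell^A_j(S)-\one_{\tau(j)\notin S}\big|
    +\big|\ell^B_j(S)-\one_{\tau(j)\notin S}\big|\Big)=O(\rho m).
  \]
\end{lemma}

\begin{proof}
For random sets write $J\simeq J'$ if $\Ebb|J\sd J'|=O(\rho m)$. By
Lemma~\ref{l:pinning} it suffices to achieve
$T_A(S)\simeq T_B(S)\simeq\tau^{-1}(S)$.

Let $S,S'$ be disjoint and put $J:=T_A(S)\cap T_B(S')$. The variables $A_S$
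and $B_{S'}$ are independent, so
\[
  \ii(A'_J:B'_J)\le\hh(A'_J\mid A_S)+\hh(B'_J\mid B_{S'})=O(\rho m).
\]
By~\eqref{eq:subsets} the left-hand side is at least
$\frac12\Ebb|J|-O(\varepsilon m)$. Thus $J\simeq\emptyset$. The same argument
with $B$ in both places gives $T_B(S)\cap T_B(S')\simeq\emptyset$.

The expected sizes of these sets are known from Lemma~\ref{l:pinning}. Hence
$T_B$ takes a partition of $[m]$ into two or three parts to a partition, up
to $\simeq$, and
\[
  T_A(S)\simeq T_B(S^c)^c\simeq T_B(S).
\]
For disjoint $S,S'$, both $T_B(S\cup S')$ and $T_B(S)\sd T_B(S')$ are
$\simeq$ to the complement of $T_B((S\cup S')^c)$. Splitting two arbitrary
sets along their intersection, we obtain
\begin{equation}\label{eq:linear}
  T_B(S\sd S')\simeq T_B(S)\sd T_B(S')\qquad\text{for all }S,S'.
\end{equation}

Consider the random Boolean functions $F_j(S):=\one_{j\in T_B(S)}$. Let
$\chi_{J_j}$ be a parity nearest to $F_j$, with ties broken in a fixed order.
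Averaging~\eqref{eq:linear} and applying Section~\ref{s:blr} to each outcome,
we find that the expected number of $j$ with $F_j(Q)\ne\chi_{J_j}(Q)$ is
$O(\rho m)$ for an independent uniform set $Q$. For fixed $S$, both $Q$ and
$Q\sd S$ are uniform. Using~\eqref{eq:linear} for these two sets gives
\begin{equation}\label{eq:parity}
  T_B(S)\simeq\{j:\chi_{J_j}(S)=1\}\qquad\text{for every fixed }S.
\end{equation}

Taking $S=[m]$ shows that the expected number of empty sets $J_j$ is
$O(\rho m)$. Averaging the sizes in~\eqref{eq:parity} over sets $S$ that
contain each element independently with probability $1/4$ gives
\[
  \Ebb\sum_j\frac{1-2^{-|J_j|}}2=\frac m4+O(\rho m).
\]
The summand is $1/4$ if $|J_j|=1$ and at least $3/8$ if $|J_j|\ge2$. So the
expected number of $j$ with $|J_j|\ne1$ is $O(\rho m)$. Let $\tau(j)$ be the
element of $J_j$ if $|J_j|=1$, and put $\tau(j)=1$ otherwise. Then
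\eqref{eq:parity} reads $T_B(S)\simeq\tau^{-1}(S)$.
\end{proof}

\subsubsection{Single factors}
From now on $S$ is the random set of~\eqref{eq:russo}, independent of
$(A,B,A',B',R)$. For $e\in[m]$ define the \emph{context}
$C^A_e:=(A_{S\setminus e},A'_R)$. Given the context, the \emph{list} $L^A_e(a)$
of a vertex $a$ consists of all pairs $(j,v)\in[m]\times[N]$ such that
\[
  \Pbb(A'_j=v\mid C^A_e,\,A_e=a)\ge N^{-\gamma},
  \qquad
  \Pbb(A'_j=v\mid C^A_e)\le N^{\gamma-1}.
\]
The list is empty if $a$ has conditional probability zero. We say that $e$
\emph{reveals} $A'_j$ if $(j,A'_j)\in L^A_e(A_e)$. Equivalently,
\[
  \ell^A_j(S\cup e)\le\gamma
  \quad\text{and}\quad
  \ell^A_j(S\setminus e)\ge1-\gamma.
\]
We make the same definitions for $B$.

\begin{lemma}\label{l:reveal}
  The following estimates hold, the first two also for $B$.
  \begin{enumerate}
  \item The expected number of $j$ such that $\tau(j)$ does not reveal $A'_j$
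    is $O(\gamma m)$.
  \item $\Ebb\sum_e|L^A_e(A_e)|\le mN^{2\gamma}$.
  \item $\Ebb|\tau([m])|\ge m-O(\gamma m)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
(1) Call $j$ \emph{wrong} for a set $Q$ if
$|\ell^A_j(Q)-\one_{\tau(j)\notin Q}|>\gamma$. By Lemma~\ref{l:map}, the
expected number of $j$ that are wrong for $S$ is $O(\rho m/\gamma)$. If
$\tau(j)$ does not reveal $A'_j$, then $j$ is wrong for $S\cup\tau(j)$ or for
$S\setminus\tau(j)$. Condition on $(A,B,A',B',R)$ and on the density $p$. The
law of each of these two sets is the law of $S$ conditioned on an event of
probability at least $\gamma$. The expected number in question is therefore
$O(\rho m/\gamma^2)=O(\gamma m)$.

(2) Let $z:=p(A'_j\mid C^A_e,A_e)/p(A'_j\mid C^A_e)$. Since $\Ebb z^{-1}\le1$,
\[
  \ii(A'_j:A_e\mid C^A_e)\cdot\ln N=\Ebb\ln z\ge\Ebb(\ln z-1+z^{-1}).
\]
The last integrand is non-negative. If $e$ reveals $A'_j$, then
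$z\ge N^{1-2\gamma}$ and the integrand is at least $\frac12\ln N$. Together
with~\eqref{eq:russo} this gives, for each $j$,
\[
  \sum_e\Pbb(e\text{ reveals }A'_j)
  \le2\sum_e\ii(A'_j:A_e\mid C^A_e)\le2/\gamma.
\]
Given $(C^A_e,A_e)$, each pair $(j,v)$ in $L^A_e(A_e)$ satisfies $A'_j=v$ with
probability at least $N^{-\gamma}$. So the expected total size of the lists
is at most $2mN^\gamma/\gamma$, and~\eqref{eq:large} applies.

(3) Put $F:=\tau([m])$, and let $J$ be the set of $j$ such that $\tau(j)$
reveals $A'_j$. The variables $A_S,A'_R,A_F$ determine the lists $L^A_e(A_e)$
for $e\in F$. Let $n_j$ be the number of pairs with first entry $j$ in the
union of these lists. For $j\in J$, the variable $A'_j$ takes one of the
corresponding $n_j$ values. Hence
\[
  \hh(A')\le\hh(A_F)+\hh(A_S)+\hh(A'_R)+\hh(A'_{J^c})
  +\frac1\lambda\Ebb\sum_j\log(1+n_j).
\]
By (2) and concavity, the last term is at most
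$\frac m\lambda\log(1+N^{2\gamma})=O(\gamma m)$. By (1) and~\eqref{eq:subsets},
the other terms add up to $\Ebb|F|+O(\gamma m)$.
\end{proof}

The last lemma is purely combinatorial.

\begin{lemma}\label{l:lists}
  Let $t_0\in[k]$ and $q\ge1$. Suppose that every left vertex $a$ and every
  right vertex $b$ of $P_{t_0}$ carry lists $L(a),L'(b)\subset[m]\times[N]$ of
  size at most $q$. Suppose also that every pair occurs in at most $q$ lists
  on each side. Call an edge $(a,b)\in P_{t_0}$ \emph{exceptional} if there
  are $(j,v)\in L(a)$ and $(j,w)\in L'(b)$ with
  \[
    (v,w)\in P_{t(j)}\quad\text{and}\quad(t(j),v,w)\ne(t_0,a,b).
  \]
  Then there are at most $32q^4N^{4/3}\lambda$ exceptional edges.
\end{lemma}

\begin{proof}
Let every left vertex choose a random pair from its list, and let every pair
choose a random left vertex that lists it. Match those that choose each
other. Do the same independently on the right. With probability at least
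$q^{-4}$, the ends of a given exceptional edge are matched to two pairs that
witness its being exceptional. Fix an outcome in which this happens for at
least a fraction $q^{-4}$ of the exceptional edges, and call these edges
\emph{surviving}.

Let $X_j$ and $Y_j$ be the sets of left and right vertices matched to pairs
with first entry $j$. The sets $X_j$ are disjoint, and so are the sets $Y_j$.
The second entries define injections $f_j:X_j\to[N]$ and $g_j:Y_j\to[N]$.
Every surviving edge lies in some $X_j\times Y_j$ and is counted in (G3) for
$f_j,g_j$. At most $N^{1/3}$ indices satisfy $|X_j|>N^{2/3}$, and these
account for at most $30N^{4/3}\lambda$ surviving edges.

For each other index, let $e_j$ be the number of all edges in
$X_j\times Y_j$. As in the K\H{o}v\'ari--S\'os--Tur\'an bound,
Cauchy--Schwarz and (G2) give $e_j^2\le|X_j|(e_j+\lambda|Y_j|^2)$. So
$e_j\le|X_j|+|Y_j|N^{1/3}\sqrt\lambda$, and these numbers add up to at most
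$2N^{4/3}\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:rigidity}]
Given $C^A_e$, call a left vertex $a$ \emph{regular} if
\[
  \Pbb(A_e=a\mid C^A_e)\ge N^{-1-\gamma}
  \quad\text{and}\quad
  |L^A_e(a)|\le q:=N^{3\gamma}.
\]
By Lemma~\ref{l:reveal}(2), the expected number of $e$ for which $A_e$ is not
regular is at most $2mN^{-\gamma}\le\gamma m$. If a pair $(j,v)$ is listed by
$u\ge1$ regular vertices, then
\[
  u\,N^{-1-\gamma}N^{-\gamma}\le\Pbb(A'_j=v\mid C^A_e)\le N^{\gamma-1},
\]
so $u\le q$. The same definitions and estimates apply to right vertices.

Delete the lists of the irregular vertices and apply Lemma~\ref{l:lists} to
$P_{t(e)}$. The set of exceptional edges is determined by $(C^A_e,C^B_e)$. By
(G1) and~\eqref{eq:large}, the fraction of edges that are exceptional is at
most
\[
  64\lambda N^{12\gamma-1/6}\le N^{13\gamma-1/6}\le N^{-1/10}.
\]
Write $\omega_e=(A_e,B_e)$. This edge is uniform and independent of
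$\omega_{S\setminus e}$. By Section~\ref{s:rare},
\[
  \Pbb(\omega_e\text{ is exceptional})
  \le10\,\ii(\omega_e:A'_R,B'_R\mid\omega_{S\setminus e})+10/\lambda.
\]
By~\eqref{eq:russo}, the sum of these probabilities over $e$ is
$O(\rho m/\gamma+\varepsilon m)$, which is $O(\gamma m)$.

Call $e$ \emph{bad} if $A_e$ or $B_e$ is irregular or $\omega_e$ is
exceptional. For any set $F\subset[m]$ we have
$|\tau^{-1}(F)|\le|F|+m-|\tau([m])|$. By Lemma~\ref{l:reveal}, for all but an
expected number $O(\gamma m)$ of indices $j$, the index $e=\tau(j)$ is
therefore not bad and reveals both $A'_j$ and $B'_j$. Since $(A'_j,B'_j)$ is
an edge of $P_{t(j)}$ and $\omega_e$ is not exceptional, each such $j$
satisfies
\[
  t(j)=t(e),\qquad(A'_j,B'_j)=(A_e,B_e).
\]

Finally, restrict $\tau$ to the indices whose type it preserves, keep only
the first preimage of each value, and extend the result by a fixed rule to a
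type-preserving permutation $\sigma$. This changes an expected number
$O(\gamma m)$ of values. The permutation is a function of $(B,B',R)$. As $R$
is independent of the coupling, we can fix a value of $R$ for which the
estimate holds.
\end{proof}

\section{Wiring Schemes}
\label{se:wiring}

\subsection{Schemes and their diagrams}
\label{s:schemes}

A \emph{wiring scheme} $\Wbf$ consists of a finite set $E$ of \emph{ports}, a
type function $t:E\to[k]$, a set $[r]$ of \emph{labels}, and two partitions
$\Pcal,\Qcal$ of the set $E\times[r]$ of \emph{wires}.

Take $n$ copies of the scheme, with ports $E\times[n]$ and wires
$E\times[n]\times[r]$. Let $\Pcal^n$ and $\Qcal^n$ be the partitions of the
wires that restrict to $\Pcal$ and $\Qcal$ in each copy, with every block
contained in one copy. A permutation $\sigma$ of $E\times[n]$ is
\emph{admissible} if it preserves types. It acts on wires, keeping their
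labels. Let $\comp(\sigma)$ be the number of blocks of the finest common
coarsening of $\Pcal^n$ and $\sigma(\Qcal^n)$. The \emph{value} of the scheme is
\[
  \delta(\Wbf):=\inf_{n,\sigma}
  \Big(|\Pcal|+|\Qcal|-\frac2n\comp(\sigma)\Big),
\]
where $\sigma$ ranges over admissible permutations.

Choose a generic family with parameters $k,r,\lambda$. Let $(A_e,B_e)$,
$e\in E$, be independent uniform edges of $P_{t(e)}$. The vector
$\xi:=(\xi(A_e))_{e\in E}$ assigns one bit to every wire. For a partition
$\Pcal$, let $Z_\Pcal$ be the space of binary vectors that are constant on its
blocks, so that $\dim Z_\Pcal=|\Pcal|$. Put
\[
  U:=\xi\bmod Z_\Pcal,\qquad V:=\xi\bmod Z_\Qcal.
\]
The two-fans associated with the scheme are
\[
  \Xcal:=\big\langle A,(B,U)\big\rangle,\qquad
  \Ycal:=\big\langle A,(B,V)\big\rangle.
\]

More generally, let $i_1,i_2$ be incomparable objects of an indexing category
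$\Gbf$. Let $X_i$ include $A$ if $i\to i_1$ and include $(B,U)$ if $i\to i_2$,
and let it be constant if neither holds. This defines a $\Gbf$-diagram
$\Xcal$. Define $\Ycal$ in the same way from $V$. Let $\beta\ge1$ be the number
of ancestors of $i_2$ that are not ancestors of $i_1$. For two-fans
$\beta=1$.

\subsection{The distance between the diagrams of a scheme}

\begin{proposition}\label{p:formula}
  There is an absolute constant $c_1$ such that, with
  $\varepsilon:=(4\beta r+\log\lambda)/\lambda$,
  \[
    \delta(\Wbf)-c_1r|E|\,\varepsilon^{1/12}
    \le\frac1\beta\,\aikd(\Xcal,\Ycal)\le\delta(\Wbf).
  \]
\end{proposition}

\begin{proof}
Fix $n$ and put $m:=n|E|$. In this proof $A,B,\xi,U$ refer to $\Xcal^n$, and
$A',B',\xi',V'$ refer to $\Ycal^n$. For every admissible $\sigma$,
\begin{equation}\label{eq:dim}
  \dim\big(Z_{\Pcal^n}\cap Z_{\sigma(\Qcal^n)}\big)=\comp(\sigma).
\end{equation}

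For the upper bound, take an admissible $\sigma$ and couple the diagrams by
$(A'_j,B'_j):=(A_{\sigma(j)},B_{\sigma(j)})$. Then $d(A,A')=d(B,B')=0$, and the
cost is $\beta\,d((B,U),(B',V'))$. The variable $V'$ is equivalent to
$\xi\bmod Z_{\sigma(\Qcal^n)}$. By~\eqref{eq:dim},
\[
  H(V'\mid U)\le n|\Pcal|-\comp(\sigma),\qquad
  H(U\mid V')\le n|\Qcal|-\comp(\sigma).
\]
Dividing by $n$ and taking the infimum proves the upper bound.

The lower bound is trivial if $\varepsilon>1$ and $c_1\ge2$, so assume
$\varepsilon\le1$. Take an optimal coupling of $\Xcal^n$ and $\Ycal^n$. By the
previous paragraph its cost is at most $2\beta rm$. Since
$H(U),H(V')\le rm$, we get
\[
  d(A,A')+d(B,B')\le2\beta rm+2rm\le\varepsilon m\lambda.
\]
Proposition~\ref{p:rigidity} provides an admissible permutation $\sigma$ that
is a function of $(B,B')$. Put $\Delta:=\xi'-\xi\circ\sigma$. The expected
fraction of non-zero bits of $\Delta$ is at most $c_0\varepsilon^{1/6}$. A bit
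that is non-zero with probability $x$ has entropy at most $2\sqrt x$, so by
concavity $H(\Delta)=O(rm\varepsilon^{1/12})$.

The variables $B,B',U,V',\Delta$ determine $\sigma$, and they determine $\xi$
both modulo $Z_{\Pcal^n}$ and modulo $Z_{\sigma(\Qcal^n)}$. By~\eqref{eq:dim}
they leave at most $2^{\comp(\sigma)}$ possibilities for $(\xi,\xi')$. Writing
$\mu_n$ for the maximum of $\comp$ over admissible permutations of
$E\times[n]$, we obtain
\[
  H(\xi,\xi'\mid B,U,B',V')\le\mu_n+O(rm\varepsilon^{1/12}).
\]
On the other hand, (G1) gives $H(\xi\mid B)\ge rm-4m/\lambda$. Since
$H(U)\le rm-n|\Pcal|$, we have $H(\xi\mid B,U)\ge n|\Pcal|-4m/\lambda$. Therefore
\[
  H(B',V'\mid B,U)\ge I(\xi:B',V'\mid B,U)
  \ge n|\Pcal|-\mu_n-O(rm\varepsilon^{1/12}).
\]
The same argument with $\xi'$ gives
\[
  H(B,U\mid B',V')\ge n|\Qcal|-\mu_n-O(rm\varepsilon^{1/12}).
\]
The cost is at least $\beta$ times the sum of the last two left-hand sides.
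Divide by $n$ and let $n\to\infty$.
\end{proof}

\subsection{Encoding tests by schemes}

\begin{proposition}\label{p:encoding}
  From a test one can compute a wiring scheme $\Wbf$ with $|\Pcal|=|\Qcal|$
  and integers $\delta_0,b\ge0$ such that
  \[
    \inf_\phi\fail(\phi)\le\delta(\Wbf)-\delta_0\le b\cdot\inf_\phi\fail(\phi).
  \]
\end{proposition}

We first replace the test by relations between permutations. A test may
require that a word \emph{moves} a point, and we certify this by a coloring.

\subsubsection{Gates and relators}
Let $(\Sigma,K,\Acal)$ be the test. The set of \emph{colors} is
$\mathsf C:=\Acal\times[2|K|+1]$, which has at least three elements. The set
of \emph{sheets} is $D:=\mathsf C\sqcup\{*,*'\}$. Put $\Omega:=D\times[n]$.

Let $\phi$ be an action on $[n]$ and let $\Pi$ be a permutation of
$\mathsf C\times[n]$. A \emph{gate} is a permutation of $\Omega$ of one of the
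following kinds.
\begin{itemize}
\item[(a)] A permutation of the sheets, acting trivially on $[n]$.
\item[(b)] The map that acts as $\phi(z)$ on one sheet, where $z\in\Sigma$,
  and fixes all other points.
\item[(c)] The map $\Pi$, extended by the identity on the sheets $*$ and
  $*'$.
\end{itemize}
A formal word $g$ in the gates and their inverses thus gives a permutation of
$\Omega$ for each choice of $(n,\phi,\Pi)$. Let $\mov(g)$ be the number of
points that it moves.

\begin{lemma}\label{l:relators}
  One can compute a finite list $\mathcal R$ of words such that for every
  action $\phi$ on $[n]$
  \[
    n\fail(\phi)\le\min_\Pi\sum_{g\in\mathcal R}\mov(g)
    \le3|\mathcal R|\,n\fail(\phi).
  \]
\end{lemma}

\begin{proof}
Fix a color $c^\circ$. Put $x_y:=\Pi(c^\circ,y)$ and
$\Gamma:=\{x_y:y\in[n]\}$. The words
\[
  \theta:=\Pi\,(*\ c^\circ)\,\Pi^{-1},\qquad
  \theta':=\Pi\,(*'\ c^\circ)\,\Pi^{-1}
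\]
exchange each $x_y$ with $(*,y)$ and with $(*',y)$, respectively. Let $f$ be
a word that fixes the sheets $*$ and $*'$ pointwise. Then $f\theta f^{-1}$
exchanges each $f(x_y)$ with $(*,y)$. We use two kinds of conditions on
points $x\in\Gamma$.

To the condition $f(x)=x$ we assign the word $\theta f\theta f^{-1}$. If $x_y$
satisfies the condition, the corresponding transpositions cancel. Otherwise
$(*,y)$ is moved, and the two transpositions involve three points.

To the condition $f(x)\notin\Gamma$ we assign the word
$(\theta'f\theta f^{-1})^2$. The product $\theta'f\theta f^{-1}$ has one cycle
of length three for each point of $f(\Gamma)\cap\Gamma$. Its other cycles have
length at most two.

In both cases, if $\nu$ points of $\Gamma$ violate the condition, the assigned
word moves between $\nu$ and $3\nu$ points.

For $w\in K$ and a color $c$, let $w^{(c)}$ act as $\phi(w)$ on the sheet $c$
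and trivially elsewhere. It is a word in gates of kind (b). Let $\pi$ be a
cyclic permutation of all colors, and let $\pi_c$ be a cyclic permutation of
all colors except $c$. Let $\mathcal R$ consist of the words assigned to the
following conditions.
\begin{itemize}
\item[(i)] $\pi^u(x)\notin\Gamma$, for $1\le u<|\mathsf C|$.
\item[(ii)] $w^{(c)}(x)=x$, for every color $c=(\alpha,l)$ and every
  $w\in\alpha$.
\item[(iii)] $w^{(c)}\pi_c(x)\notin\Gamma$, for every color $c=(\alpha,l)$ and
  every $w\in K\setminus\alpha$.
\end{itemize}

Suppose $x=(c,y)\in\Gamma$, with $c=(\alpha,l)$, satisfies all conditions. By
(ii), every $w\in\alpha$ fixes $y$. By (iii), no $w\in K\setminus\alpha$ fixes
$y$. So $y$ passes the test. By (i), $x$ is the only point of $\Gamma$ with
second coordinate $y$. Since $|\Gamma|=n$, at least $n\fail(\phi)$ points of
$\Gamma$ violate some condition. This proves the lower bound.

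For the upper bound, join $y$ to $\phi(w)y$ whenever $w\in K$ moves $y$. This
graph has degrees at most $2|K|$, so it has a proper coloring
$l:[n]\to[2|K|+1]$. If $y$ passes, put
$\alpha(y):=\{w\in K:\phi(w)y=y\}$. Otherwise choose any $\alpha(y)\in\Acal$.
Take $\Pi$ such that $x_y=((\alpha(y),l(y)),y)$ for all $y$.

Let $y$ pass. Then $x_y$ satisfies (i) and (ii). If its color is not $c$, it
satisfies (iii) because $\pi_c$ changes the color while $y$ is unchanged. If
its color is $c$, it satisfies (iii) because $l(\phi(w)y)\ne l(y)$. Thus each
condition is violated by at most $n\fail(\phi)$ points.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:encoding}]
The scheme has one port of a \emph{neutral} type, one port of type $z$ for
each $z\in\Sigma$, and one further type whose ports are the colors. An
admissible permutation $\sigma$ therefore consists of a permutation of $[n]$
for the neutral type, permutations $\phi(z)$ of $[n]$, and a permutation
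$\Pi$ of $\mathsf C\times[n]$. Renumbering the copies preserves $\Qcal^n$, so
we may assume that the neutral permutation is the identity. Admissible
permutations then correspond to pairs $(\phi,\Pi)$.

Form a bipartite multigraph on the blocks of $\Qcal^n$ and $\Pcal^n$. For each
wire $u$, it has an edge from the $\Qcal^n$-block of $u$ to the
$\Pcal^n$-block of $\sigma(u)$. It has $\comp(\sigma)$ connected components.

A \emph{layer} is a family of blocks indexed by $D$. Its $n$ copies are
indexed by $\Omega$. Given a gate $f$, we \emph{connect} a layer $(Q_d)$ of
$\Qcal$ to a layer $(P_d)$ of $\Pcal$ by adding wires to their blocks, as
follows.
\begin{itemize}
\item[(a)] For each sheet $d$, put a neutral wire in $Q_d$ and in $P_{f(d)}$.
\item[(b)] For each sheet $d$, put a wire in $Q_d$ and in $P_d$. It has type
  $z$ on the sheet where the gate acts, and is neutral on the other sheets.
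\item[(c)] Take one label $u$, and for each color $c$ put the wire $(c,u)$ in
  $Q_c$ and in $P_c$. For $d=*,*'$, put a neutral wire in $Q_d$ and in $P_d$.
\end{itemize}
Every wire receives a fresh label, except that the color wires in (c) share
one fresh label. In each case, the resulting edges join the copy of $(Q_d)$
indexed by $x\in\Omega$ to the copy of $(P_d)$ indexed by $f(x)$.

By inserting identity gates, write each word $g\in\mathcal R$ as
\[
  g=f_Lh_L^{-1}\cdots f_1h_1^{-1},
\]
where $L=L_g\ge1$ and $f_l,h_l$ are gates. Introduce $L$ new layers of each
partition, numbered modulo $L$. Connect the $l$-th layer of $\Qcal$ to the
$(l-1)$-st layer of $\Pcal$ by $h_l$, and to the $l$-th layer of $\Pcal$ by
$f_l$. This part of the multigraph is two-regular, and going once around the
layers applies $g$. So it has $\cyc(g)$ components, where $\cyc(g)$ is the
number of cycles of $g$ on $\Omega$, including fixed points.

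Let every unused wire be a singleton in both partitions. For a given type and
label, either all wires are used or none is. Hence $\sigma$ permutes the
unused wires, and each of them contributes two vertices and one component.
We have $|\Pcal|=|\Qcal|$ and
\begin{align*}
  n|\Pcal|+n|\Qcal|-2\comp(\sigma)
  &=2\sum_{g\in\mathcal R}\big(L_g|\Omega|-\cyc(g)\big)\\
  &=n\delta_0+2\sum_{g\in\mathcal R}\big(|\Omega|-\cyc(g)\big),
\end{align*}
where $\delta_0:=2|D|\sum_g(L_g-1)$. Every permutation of $\Omega$ satisfies
\[
  \mov(g)\le2\big(|\Omega|-\cyc(g)\big)\le2\mov(g).
\]
Lemma~\ref{l:relators} now gives the proposition with $b=6|\mathcal R|$.
\end{proof}

\section{Proofs of the Main Results}
\label{se:proofs}

\begin{proof}[Proof of Theorem~\ref{t:main}]
We recall the argument for chains. The lower bound holds because
$d(X,Y)\ge|H(X)-H(Y)|$. A homogeneous chain consists of the initial segments
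of a sequence of independent uniform variables. A uniform variable is at
bounded distance from a uniform bit string. By the Asymptotic Equipartition
Property, $\Xcal^n$ and $\Ycal^n$ are therefore within $o(n)$ of chains of
prefixes of a uniform bit string. Using the same string for both chains gives
the upper bound.

Now suppose $\Gbf$ is not a chain. Given $M$, apply Theorem~\ref{t:bclv} and
Proposition~\ref{p:encoding}. We obtain a scheme with $\delta(\Wbf)=\delta_0$
if $M$ halts, and $\delta(\Wbf)\ge\delta_0+\eta$ otherwise. Search for a
generic family with $\lambda$ so large that the error term in
Proposition~\ref{p:formula} is at most $\eta/2$. Genericity is a finite
condition, and the search ends by Lemma~\ref{l:generic}. The diagrams of
Section~\ref{s:schemes} then satisfy
\begin{equation}\label{eq:gap}
  \aikd(\Xcal,\Ycal)\le\beta\delta_0\ \text{ if $M$ halts},
  \qquad
  \aikd(\Xcal,\Ycal)\ge\beta\delta_0+\eta/2\ \text{ otherwise}.
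\end{equation}
Pass to the tensor powers of order $\nu=\lceil2/\eta\rceil$ and put
$s:=\nu\beta\delta_0$. For two-fans these diagrams are minimal and their
initial variables are uniform, so they are given by uniform edges of
bipartite graphs. Higher powers make the gap larger than any prescribed
constant. An approximation algorithm with a fixed additive error would thus
decide the halting problem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:cond}]
Take the two-fans in~\eqref{eq:gap} and put $\Zcal:=\langle A,B\rangle$. We
claim that
\[
  [\Xcal]=[\Zcal\mid U]+[\langle U,U\rangle].
\]
Every variable of $\Xcal^n$ determines the $n$ samples of $U$, and
$\Xcal\mid u$ is isomorphic to $\Zcal\mid u$. Couple $\Xcal^n$ with
\[
  \langle U,U\rangle^n\otimes
  \bigotimes_u(\Zcal\mid u)^{\lfloor n\Pbb(U=u)\rfloor}
\]
by identifying the samples of $U$ and matching, in order, the factors that
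belong to each value $u$. The expected number of unmatched factors is
$O(\sqrt n)$, and so is the cost. Here the constants depend on the diagram.
This proves the claim, and the same identity holds for $\Ycal$ and $V$.

By the triangle inequality for the norm, and the formula for single
probability spaces,
\[
  \big|\aikd([\Zcal\mid U],[\Zcal\mid V])-\aikd(\Xcal,\Ycal)\big|
  \le3\,|H(U)-H(V)|.
\]
By (G1), $H(U)$ lies between $r|E|-|\Pcal|-4|E|/\lambda$ and $r|E|-|\Pcal|$.
Since $|\Pcal|=|\Qcal|$, so does $H(V)$. Choose $\lambda$ so that also
$12|E|/\lambda\le\eta/8$. Then a gap of $\eta/4$ remains between the two cases
in~\eqref{eq:gap}. It can be amplified because
$[\Zcal^\nu\mid U^\nu]=\nu[\Zcal\mid U]$, see~\cite{MP19b}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:consequences}]
(1) Since $\ikd$ is computable and
$\frac1n\ikd(\Xcal^n,\Ycal^n)\ge\aikd(\Xcal,\Ycal)$, such a function would give
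an approximation of $\aikd$ to within $2$.

(2) Suppose the difference is bounded by $c$. Amplify the gap in
Theorem~\ref{t:main} so that it exceeds $c$, and let $s$ be the new threshold.
Then $M$ does not halt if and only if $|F_l(\Xcal)-F_l(\Ycal)|>s$ for some $l$.
The non-halting machines could thus be enumerated, which is impossible.

(3) Suppose an algorithm with error $c$ exists. Take $\Xcal,\Ycal,s$ from
Theorem~\ref{t:main}. Search for $n>4c$ and homogeneous two-fans
$\Hcal,\Hcal'$ such that
\[
  \ikd(\Xcal^n,\Hcal)<n/8,\qquad\ikd(\Ycal^n,\Hcal')<n/8.
\]
These strict inequalities can be verified in finite time when they hold, so a
dovetailed search ends by the Asymptotic Equipartition Property. The distance
$\aikd(\Hcal,\Hcal')$ is at most $ns+n/4$ if $M$ halts, and at least $ns+3n/4$
otherwise. The algorithm would distinguish the two cases.
\end{proof}

\begin{thebibliography}{BCHKS96}

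\bibitem[BCHKS96]{BCHKS96}
M.~Bellare, D.~Coppersmith, J.~H{\aa}stad, M.~Kiwi and M.~Sudan,
\emph{Linearity testing in characteristic two},
IEEE Trans. Inform. Theory \textbf{42} (1996), 1781--1795.

\bibitem[BCLV24]{BCLV24}
L.~Bowen, M.~Chapman, A.~Lubotzky and T.~Vidick,
\emph{The Aldous--Lyons conjecture I: Subgroup tests}, arXiv:2408.00110.

\bibitem[BCV25]{BCV25}
L.~Bowen, M.~Chapman and T.~Vidick,
\emph{The Aldous--Lyons conjecture II: Undecidability}, arXiv:2501.00173.

\bibitem[BLR93]{BLR93}
M.~Blum, M.~Luby and R.~Rubinfeld,
\emph{Self-testing/correcting with applications to numerical problems},
J. Comput. System Sci. \textbf{47} (1993), 549--595.

\bibitem[Che26]{Che26}
R.~Chen, \emph{Universal linear images of entropy and rank cones},
arXiv:2612.24922.

\bibitem[EP18]{EP18}
D.~Elkouss and D.~P\'erez-Garc\'ia,
\emph{Memory effects can make the transmission capability of a communication
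channel uncomputable}, Nature Communications \textbf{9} (2018), 1149.

\bibitem[GN26]{GN26}
\emph{The uncomputability of Gaussian network capacity}, preprint,
arXiv:2612.51166.

\bibitem[KS\v{S}12]{KSS12}
M.~Kova\v{c}evi\'c, I.~Stanojevi\'c and V.~\v{S}enk,
\emph{On the hardness of entropy minimization and related problems},
IEEE Information Theory Workshop, 2012.

\bibitem[KY22]{KY22}
L.~K\"uhne and G.~Yashfe,
\emph{On entropic and almost multilinear representability of matroids},
arXiv:2206.03465.

\bibitem[Li23]{Li23}
C.~T.~Li, \emph{Undecidability of network coding, conditional information
inequalities, and conditional independence implication},
IEEE Trans. Inform. Theory \textbf{69} (2023), 3493--3510.

\bibitem[Mar81]{Mar81}
K.~Marton, \emph{The structure of isomorphisms of discrete memoryless
correlated sources}, Z. Wahrsch. Verw. Gebiete \textbf{56} (1981).

\bibitem[Mon08]{Mon08}
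A.~Montanari, \emph{Estimating random variables from random sparse
observations}, European Trans. Telecommun. \textbf{19} (2008), 385--403.

\bibitem[MP17]{MP17}
R.~Matveev and J.~W.~Portegies,
\emph{Tropical limits of probability spaces, Part I}, arXiv:1704.00297.

\bibitem[MP18]{MP18}
R.~Matveev and J.~W.~Portegies,
\emph{Asymptotic dependency structure of multiple signals},
Information Geometry \textbf{1} (2018), 237--285.

\bibitem[MP19a]{MP19a}
R.~Matveev and J.~W.~Portegies,
\emph{Tropical diagrams of probability spaces}, arXiv:1905.04375.

\bibitem[MP19b]{MP19b}
R.~Matveev and J.~W.~Portegies,
\emph{Conditioning in tropical probability theory}, arXiv preprint, May 2019.

\bibitem[MR26]{MR26}
R.~Matveev and A.~Romashchenko,
\emph{Beyond mutual information: extension profiles and shape functions of
random variable pairs}, arXiv:2606.23849.

\bibitem[Muc98]{Muc98}
An.~A.~Muchnik, \emph{On common information},
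Theoret. Comput. Sci. \textbf{207} (1998), 319--328.

\bibitem[QC26]{QC26}
\emph{The uncomputability of quantum capacity}, preprint, arXiv:2612.19998.

\bibitem[RT12]{RT12}
P.~Raghavendra and N.~Tan,
\emph{Approximating CSPs with global cardinality constraints using SDP
hierarchies}, Proc. ACM--SIAM Symposium on Discrete Algorithms, 2012.

\bibitem[ZY98]{ZY98}
Z.~Zhang and R.~W.~Yeung,
\emph{On characterization of entropy function via information inequalities},
IEEE Trans. Inform. Theory \textbf{44} (1998), 1440--1452.

\end{thebibliography}
\end{document}
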